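\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Subquadratic Shapley Values for Decision Diagrams and Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TreeShap and Linear TreeShap made Shapley values cheap for decision trees.
Decision diagrams and tractable circuits share subtrees and can be exponentially smaller, but the existing algorithms for them take quadratic time in the worst case.
We compute all Shapley values of a read-once decision diagram or decision-DNNF of size $s$ to accuracy $\eps$ in $s^{4/3}\,\mathrm{polylog}(s/\eps)$ time.
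For general d-DNNF circuits the exponent is $3/2$.
The algorithm is deterministic, numerically stable, and uses linear memory.
Both exponents are unconditionally optimal for subtraction-free algorithms.
An unrestricted algorithm with a smaller exponent for either class of circuits would beat exhaustive search for formula satisfiability by an exponential factor.
\end{abstract}

\section{Introduction}

The Shapley value \cite{shapley} is a standard way to divide a prediction among the input features.
Whether it can be used at scale depends on how much more it costs than one pass over the model.
For a decision tree of depth $D$, TreeShap \cite{lundberg} costs $O(D^2)$ passes, and the Linear TreeShap of Yu, Xu, Bifet and Read \cite{linear} costs $O(D)$.

Trees are the simplest member of a larger family with polynomial-time Shapley values \cite{arenas,broeck}.
It contains decision diagrams, the decision-DNNF circuits produced by model counters, and all deterministic decomposable (d-DNNF) circuits \cite{map}.
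Compiling into this family is also the usual way to compute Shapley values of database facts \cite{deutch}.
A path in such a model may test all $n$ features, so the polynomial method costs $n$ passes, and $n$ can be as large as the size $s$.

We determine this overhead up to logarithmic factors, with lower bounds in the senses described below.
It is $\sqrt n$ for d-DNNF circuits, and it is $\min\{\sqrt n,s^{1/3}\}$ for decision diagrams and decision-DNNFs.
The cube root comes from plane geometry.
We evaluate the model at complex probabilities and follow the convex hull of the values computed so far.
A decision node can push this hull outward only by adding area, and little area is available.
So the model stays bounded near the real interval, and a short quadrature rule recovers its Shapley values.

\subsection{Contrast with earlier results}

Table~\ref{tab} gives the time to compute all Shapley values of one instance.
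The notation $\tilde O$ hides powers of $\log(s/\eps)$, and $L$ is the number of leaves of a tree.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Model & Time & Worst case in $s$\\
\midrule
Linear TreeShap \cite{linear}, also \cite{karczmarz} & tree & $O(LD)$ & $O(s^2)$\\
Coefficient recursion \cite{arenas,deutch} & d-DNNF & $O(sn^2)$ per feature & $O(s^3)$ per feature\\
Exact quadrature, as in \cite{treegrad,quadtree} & d-DNNF & $O(sn)$ & $O(s^2)$\\
\midrule
Theorem~\ref{thm:main} & diagram, decision-DNNF & $\tilde O(s\min\{\sqrt n,s^{1/3}\})$ & $\tilde O(s^{4/3})$\\
Theorem~\ref{thm:main} & d-DNNF & $\tilde O(s\sqrt n)$ & $\tilde O(s^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Arithmetic operations per instance. Section~\ref{sec:lower} gives matching lower bounds for the last two rows.}
\label{tab}
\end{table}

The first three rows are exact in real arithmetic.
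The third is our baseline.
It combines Owen's integral formula \cite{owen} and Gauss--Legendre quadrature, used for trees in \cite{treegrad,quadtree}, with reverse-mode differentiation \cite{baur}, used for attribution in \cite{abramovich}.
Our algorithm has the same outline, and the contribution is the number of quadrature points.

The closest error analysis is that of QuadraSHAP \cite{quadra}, which bounds product games in the complex plane.
Our $\sqrt n$ upper bound is a simple estimate of the same kind.
The main new results are the $s^{1/3}$ bound and the lower bounds.
A cube-root threshold for read-once branching programs appears in the coin problem, where Braverman, Garg and Zamir \cite{coin} compare two real biases.
Our area argument is also related to the cube-root law for spreading mass by local moves in the overhang problem \cite{overhang}.
We need a bound at complex biases, since that is what gives high accuracy, and we need it to survive product nodes.

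Our lower bound for subtraction-free algorithms is unconditional.
For unrestricted algorithms we give a reduction from a search problem on branching programs \cite{ahvw}.
We do not assume the Strong Exponential Time Hypothesis, which was recently refuted \cite{eth}.
A variant of the reduction applies to the baseline $O(sn)$ for exact computation over finite fields, which explains why we allow an error $\eps$.

\section{Methodology}

\subsection{Notation \& background}

A \emph{circuit} is a rooted directed acyclic graph.
We write $h(e)$ for the head of an edge $e$, and $F(v)$ for the set of features tested at or below a node $v$.
There are four kinds of nodes.
\begin{itemize}
\item A \emph{leaf} holds a value in $[0,1]$.
\item A \emph{decision node} tests a feature $i$ that is not tested again below it.
An instance $x$ chooses one outgoing edge according to $x[i]$, and we call the head of that edge $v_x$.
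The outgoing edges have weights $w_e\ge0$ that sum to $1$.
\item A \emph{product node} has two children with disjoint feature sets.
\item A \emph{sum node} has two children.
\end{itemize}
Constant subcircuits are folded into leaves, so $F(v)\neq\emptyset$ for every other node.
The \emph{size} $s$ counts nodes and edges.
The features are $1,\dots,n$ and all are used, so $n\le s$.
A \emph{decision circuit} has no sum nodes.
A \emph{decision diagram} has neither sum nor product nodes.

For an active set $S$ of features, define the prediction $f^v_S$ of a node recursively.
A leaf returns its value.
Product and sum nodes multiply and add the predictions of their children.
A decision node testing $i$ returns $f_S^{v_x}$ if $i\in S$, and $\sum_e w_ef_S^{h(e)}$ otherwise.
This is the TreeShap convention for missing features.
If the weights come from a product distribution, then $f^v_S$ is the conditional expectation of the node given the features in $S$, as in \cite{arenas,broeck}.

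We require $f^v_S\in[0,1]$ for all $v$ and $S$.
This is automatic for decision circuits, which include decision-DNNFs.
It also holds for a d-DNNF under a product distribution, because its sum nodes join mutually exclusive events.
A diagram with arbitrary real leaves can be rescaled.
We drop the superscript at the root.
The Shapley value of feature $i$ is
\[
\phi_i=\frac1n\sum_{S\not\ni i}\binom{n-1}{|S|}^{-1}\bigl(f_{S\cup\{i\}}-f_S\bigr).
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{The Circuit Shapley Value Problem}\\
\textbf{Input:} A circuit, an instance $x$, and an accuracy $\eps\in(0,1/2)$.\\
\textbf{Output:} Numbers $\hat\phi_1,\dots,\hat\phi_n$ with $|\hat\phi_i-\phi_i|\le\eps$ for every $i$.}}

\medskip
As an example, let an alarm sound when at least two of three sensors fire.
Its diagram reads the sensors in order, and the histories $01$ and $10$ share the node for the third sensor.
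With all weights $1/2$ and $x=(1,1,0)$, we have $f_\emptyset=1/2$, $f_{\{1\}}=3/4$ and $\phi=(1/3,1/3,-1/6)$.

\subsection{Some special convex sets and their properties}

Identify $\C$ with $\R^2$, and let $\nu_\alpha=(\cos\alpha,\sin\alpha)$.
The support function of a compact convex set $K$ is $H_K(\alpha)=\max_{z\in K}\ip{z}{\nu_\alpha}$.
The set $K$ lies within distance $\xi$ of another such set $K'$ exactly when $H_K\le H_{K'}+\xi$.

\begin{definition}
Let $\sigma(u)=1/(1+e^{-u})$. For $0<\delta\le1$ and $0\le c\le1$, the \emph{lens} and the \emph{cone} are
\[
\Lambda_\delta=\{\sigma(u):|\mathrm{Im}\,u|\le\delta\}\cup\{0,1\},
\qquad
C(c)=\conv\bigl(\{1\}\cup\{z:|z|\le c\}\bigr).
\]
\end{definition}

The support function of $C(c)$ is $\max\{c,\cos\alpha\}$, and $C(0)=[0,1]$.

\begin{definition}
A \emph{$(\delta,\xi)$-sequence} consists of compact convex sets $K_0,\dots,K_s$ with $K_j=\conv(K_{j-1}\cup\{z_j\})$, where each step is of one of two types.
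\begin{itemize}
\item \emph{Flat:} $z_j=ta+(1-t)b$ with $a,b\in K_{j-1}$ and $t\in\Lambda_\delta$.
\item \emph{Near:} $z_j$ is within distance $\xi$ of $K_{j-1}$.
\end{itemize}
\end{definition}

We write $H_j$ for the support function of $K_j$.
A shorter sequence can be padded with steps that change nothing.
The first lemma shows that a flat step affects few directions but adds much area.

\begin{lemma}\label{lem:flat}
Suppose step $j$ is flat and $z_j$ has distance $d>0$ from $K_{j-1}$.
Then $H_j-H_{j-1}\le d$, and the set $I_j=\{\alpha:H_j(\alpha)>H_{j-1}(\alpha)\}$ lies in an arc of length $\delta$.
Moreover, for some $\beta\in I_j$, the set
\[
W_j=\{z\in K_j:\ip{z}{\nu_\beta}>H_{j-1}(\beta)\}
\]
has area at least $d^2/(2\delta)$.
\end{lemma}

\begin{proof}
The first bound holds because $K_j$ lies within distance $d$ of $K_{j-1}$.
Since $d>0$, we have $a\ne b$ and $t=\sigma(u)$ with $|\mathrm{Im}\,u|\le\delta$.
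As $(z_j-b)/(z_j-a)=-t/(1-t)=-e^u$, the angle between $z_j-a$ and $z_j-b$ is at least $\pi-\delta$.
For $\alpha\in I_j$, the vector $\nu_\alpha$ has positive inner product with both of them.
This confines $\alpha$ to an arc of length $\delta$.

Let $\beta$ be the direction from the nearest point of $K_{j-1}$ to $z_j$.
Then $\ip{z_j}{\nu_\beta}=H_{j-1}(\beta)+d$.
The rays from $z_j$ to $a$ and $b$ make signed angles $\theta_1>\theta_2$ with $-\nu_\beta$, in some order.
Both angles lie in $(-\pi/2,\pi/2)$, and they differ by at least $\pi-\delta$.
Hence $\theta_1>\pi/2-\delta$ and $\theta_2<-(\pi/2-\delta)$.
The part of the triangle $z_jab$ inside $W_j$ therefore has height $d$ and base at least $2d\cot\delta$.
Finally, $\cot\delta\ge1/(2\delta)$ for $\delta\le1$.
\end{proof}

Adding up these areas gives a maximum principle.
For the rest of this subsection, let $\rho=2\delta s^{1/3}$ and assume $\rho\le1/16$.

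\begin{lemma}\label{lem:local}
In a $(\delta,\xi)$-sequence, fix $z_0\in K_0$ and let $\psi_j(\alpha)=H_j(\alpha)-\ip{z_0}{\nu_\alpha}$.
For every $\alpha_0$,
\[
\psi_s(\alpha_0)\le\frac12\max_{|\alpha-\alpha_0|\le4\rho}\psi_s(\alpha)
+2\max_{|\alpha-\alpha_0|\le\rho}\psi_0(\alpha)+2s\xi .
\]
\end{lemma}

\begin{proof}
Translate and rotate so that $z_0=0$ and $\alpha_0=0$.
Then $\psi_j=H_j\ge0$.
Let $M$ and $M_0$ be the two maxima in the statement.
Call a flat step \emph{relevant} if $I_j$ meets $[-\rho,\rho]$, and let $d_j$ be its distance in Lemma~\ref{lem:flat}.
For such a step $I_j\subseteq[-2\rho,2\rho]$, because $\delta\le\rho$.

Take a point $(X,Y)\in W_j$ of a relevant step.
It satisfies $X\cos\beta+Y\sin\beta\ge0$ for some $|\beta|\le2\rho$.
It lies in $K_s$, so also $X\cos4\rho+|Y|\sin4\rho\le M$.
Hence
\[
-|Y|\tan2\rho\le X\le\frac{M}{\cos4\rho}-|Y|\tan4\rho .
\]
Since $\tan4\rho-\tan2\rho\ge2\rho$, this region has area at most $M^2/(2\rho\cos^24\rho)\le M^2/\rho$.
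The sets $W_j\subseteq K_j\setminus K_{j-1}$ are disjoint.
By Lemma~\ref{lem:flat}, the relevant steps therefore satisfy $\sum d_j^2\le2\delta M^2/\rho$.

Now follow $\int_{-\rho}^{\rho}H_j$ as $j$ grows.
A relevant step adds at most $\delta d_j$, any other flat step adds nothing, and a near step adds at most $2\rho\xi$.
By Cauchy--Schwarz and $s\delta^3=\rho^3/8$,
\[
\int_{-\rho}^{\rho}H_s
\le2\rho M_0+\delta\sqrt{2s\delta M^2/\rho}+2\rho s\xi
=\rho\Bigl(2M_0+\frac M2+2s\xi\Bigr).
\]
On the other hand, if $z\in K_s$ attains $H_s(0)$, the integral is at least
$\int_{-\rho}^\rho\ip{z}{\nu_\alpha}\,d\alpha=2H_s(0)\sin\rho\ge\rho H_s(0)$.
\end{proof}

Applied to a cone, the principle says that the round part grows a little and the tip hardly moves.

\begin{proposition}\label{prop:cone}
Consider a $(\delta,\xi)$-sequence with $K_0=C(c)$ and $c\le1/2$.
\begin{enumerate}
\item[(a)] $K_s$ lies within distance $16\rho+4s\xi$ of $C(c)$.
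\item[(b)] If $k\ge1$ is an integer and $20k\rho\le1/2$, then $K_s$ lies within distance $2^{-k}+4s\xi$ of $C(c+20k\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $H_s-H_0$ attain its maximum $E$ at $\alpha_0$, and let $z_0\in K_0$ attain $H_0(\alpha_0)$.
Then $\psi_0(\alpha_0)=0$, and $\psi_0$ is $2$-Lipschitz because $K_0$ has diameter at most $2$.
Lemma~\ref{lem:local} gives $E\le\frac12(E+8\rho)+4\rho+2s\xi$, which is the claim.

(b) Take $z_0=1$, so that $\psi_0(\alpha)=0$ whenever $\cos\alpha\ge c$.
For $0\le j\le k$, let
\[
\mu_j=\max\{H_s(\alpha)-\cos\alpha:\ \cos\alpha\ge c+4j\rho\}.
\]
Part (a) gives $\mu_0\le1+4s\xi$.
The cosine is $1$-Lipschitz, so Lemma~\ref{lem:local} gives $\mu_{j+1}\le\mu_j/2+2s\xi$.
Thus $\mu_k\le2^{-k}+4s\xi$.
In the remaining directions $H_0\le c+4k\rho$, and (a) gives $H_s\le c+20k\rho+4s\xi$.
\end{proof}

\subsection{Summary polynomials and the Shapley value}

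From now on the instance $x$ is fixed.

\begin{definition}
The \emph{summary polynomial} of a node $v$ is the multilinear extension
\[
G_v(p)=\sum_{S}f^v_S\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i),\qquad p\in\C^n.
\]
We write $G$ for the polynomial of the root, and $g_i(t)=\partial_iG(t,\dots,t)$.
\end{definition}

For $p\in[0,1]^n$, the value $G_v(p)$ is the mean of $f_S^v$ when each feature $i$ joins $S$ independently with probability $p_i$.
By independence, product and sum nodes multiply and add the polynomials of their children.
A decision node testing $i$ satisfies
\begin{equation}\label{eq:decision}
G_v=p_iG_v^++(1-p_i)G_v^-,\qquad G_v^+=G_{v_x},\qquad G_v^-=\sum_ew_eG_{h(e)}.
\end{equation}
These are polynomial identities, so they hold for complex $p$ as well.

\begin{lemma}[Owen \cite{owen}]\label{lem:owen}
$\phi_i=\int_0^1g_i(t)\,dt$.
\end{lemma}

\begin{proof}
We have $g_i(t)=\sum_{S\not\ni i}(f_{S\cup\{i\}}-f_S)\,t^{|S|}(1-t)^{n-1-|S|}$.
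The Beta integral of each term gives its Shapley weight.
\end{proof}

In the alarm example $g_1(t)=(1+t^2)/4$, which integrates to $1/3$.
In general $g_i$ can have degree $n-1$.
The next theorem shows that it is much smoother than this degree suggests.

\begin{theorem}\label{thm:lens}
Let $J=\lfloor\log_2s\rfloor+1$ and $k=\lceil(J+1)\log_2(9s)\rceil$.
We have $|G(p)|\le2$ for all $p\in\Lambda_\delta^n$ in each of the following cases.
\begin{enumerate}
\item[(a)] Any circuit, with $\delta=1/\sqrt n$.
\item[(b)] A decision diagram, with $\delta=1/(32s^{1/3})$.
\item[(c)] A decision circuit, with $\delta=1/(160Jks^{1/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $|\mathrm{Im}\,u|\le\delta$.
Projecting on the bisector of $1$ and $e^u$ gives $|1+e^u|\ge(1+|e^u|)\cos(\delta/2)$.
Hence $|t|+|1-t|\le1/\cos(\delta/2)$ for $t\in\Lambda_\delta$.
Since $|f_S|\le1$,
\[
|G(p)|\le\prod_i\bigl(|p_i|+|1-p_i|\bigr)\le\Bigl(1-\frac1{8n}\Bigr)^{-n}\le\frac87 .
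\]

(b) Start from $K_0=[0,1]$ and insert the values $G_v(p)$, children before parents.
In \eqref{eq:decision}, both $G^+_v$ and $G^-_v$ lie in the current convex hull.
So we obtain a $(\delta,0)$-sequence with $\rho=1/16$, and Proposition~\ref{prop:cone}(a) applies.

(c) Give leaves level $0$, and give another node $v$ level $j$ if $2^{j-1}\le|F(v)|<2^j$.
Levels are at most $J$ and do not increase along edges.
The children of a product node have disjoint feature sets, so at least one of them has a strictly lower level.
Put
\[
c_j=\frac{j}{2J},\qquad \xi_j=(9s)^j2^{-k}\le\frac1{9s}\le\frac1{4J}\qquad(0\le j\le J).
\]
We show by induction that every value of level at most $j$ lies within $\xi_j$ of $C(c_j)$.
For $j=J$ this gives $|G(p)|\le1+\xi_J\le2$.
The case $j=0$ is clear.

Let $j\ge1$ and $c=c_{j-1}+1/(4J)$.
Start from $K_0=C(c)$ and insert the values of all nodes of level at most $j$, children before parents.
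We claim that this is a $(\delta,2\xi_{j-1})$-sequence.
Suppose it is so up to the current set $K$.
Here $20k\rho=1/(4J)$, so by Proposition~\ref{prop:cone}(b),
\begin{equation}\label{eq:inv}
K\text{ lies within }2^{-k}+8s\xi_{j-1}\le\xi_j\text{ of }C(c_j).
\end{equation}
In particular $|z|\le1+\xi_j$ for all $z\in K$.

Consider the next node.
If its level is below $j$, it gives a near step by the induction hypothesis.
If it is a decision node, it gives a flat step as in (b).
Otherwise its value is a product $yz$, where $z\in K$ and $y$ is a value of level below $j$.
By the induction hypothesis,
\[
y=(1-\mu)+\mu\omega+\zeta,\qquad 0\le\mu\le1,\quad|\omega|\le c_{j-1},\quad|\zeta|\le\xi_{j-1}.
\]
Now $|\omega z|\le c_{j-1}(1+\xi_j)\le c$, so $\omega z\in K_0\subseteq K$.
By convexity $(1-\mu)z+\mu\omega z\in K$.
This point differs from $yz$ by $|\zeta z|\le2\xi_{j-1}$, so the step is near.
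The claim follows, and \eqref{eq:inv} for the final set completes the induction.
\end{proof}

\subsection{Computing the integral}

The substitution $t=\sigma(u)$ turns the lens into a strip, where the trapezoidal rule converges geometrically.
We use the following result \cite[Theorem 5.1]{trap}.
Let $W$ be analytic for $|\mathrm{Im}\,u|<\delta$ and tend to $0$ uniformly at the ends of this strip.
If the integral of $|W|$ along every horizontal line in the strip is at most $M$, then for every $\tau>0$,
\begin{equation}\label{eq:trap}
\Bigl|\tau\sum_{j\in\mathbb Z}W(j\tau)-\int_\R W\Bigr|\le\frac{2M}{e^{2\pi\delta/\tau}-1}.
\end{equation}

\begin{proposition}\label{prop:quad}
Let $\delta$ be as in Theorem~\ref{thm:lens}.
Put $\lambda=\ln(64/\eps)$, $\tau=\delta/\lambda$, $R=\lceil\lambda/\tau\rceil$ and $t_j=\sigma(j\tau)$.
Then for every feature $i$,
\[
\Bigl|\phi_i-\tau\sum_{j=-R}^{R}t_j(1-t_j)\,g_i(t_j)\Bigr|\le\frac\eps2 .
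\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:owen}, $\phi_i=\int_\R W$ with $W(u)=g_i(\sigma(u))\sigma'(u)$, and $\sigma'=\sigma(1-\sigma)$.
As $G$ is multilinear, $g_i$ is the difference of its values at $p_i=1$ and $p_i=0$.
So $|g_i|\le4$ on $\Lambda_\delta$, and $|g_i|\le1$ on $[0,1]$.
In the strip,
\[
|\sigma'(u)|=\frac1{2(\cosh\mathrm{Re}\,u+\cos\mathrm{Im}\,u)}\le e^{-|\mathrm{Re}\,u|}.
\]
Hence \eqref{eq:trap} holds with $M=8$, and its right side is at most $16e^{-\lambda}=\eps/4$.
The terms with $|j|>R$ contribute at most $2e^{-R\tau}\le\eps/32$.
\end{proof}

\subsection{CircuitShap and complexity analysis}

At each point $t$, one pass from the leaves computes all values $G_v$.
One pass from the root then computes the derivatives $\bar G_v$ of the root value with respect to each node value.
By the chain rule,
\[
g_i(t)=\sum_{v\text{ tests }i}\bar G_v\,(G_v^+-G_v^-).
\]
The algorithm keeps the two parts of this sum separate until the end.

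\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\textsc{CircuitShap}$(x,\eps)$:\\
\>$\delta\gets$ the largest value allowed by Theorem~\ref{thm:lens}; take $\tau,R$ from Proposition~\ref{prop:quad}\\
\>$\Phi^+,\Phi^-\gets$ zero arrays indexed by the features\\
\>for $j=-R,\dots,R$:\\
\>\>$t\gets\sigma(j\tau)$; \ $t'\gets\sigma(-j\tau)$ \quad (so $t'=1-t$)\\
\>\>compute all $G_v$ and $G_v^\pm$ at $(t,\dots,t)$, children first\\
\>\>$\bar G_v\gets1$ at the root and $0$ elsewhere\\
\>\>for each node $v$, parents first:\\
\>\>\>if $v$ is a sum node: add $\bar G_v$ to $\bar G$ at both children\\
\>\>\>if $v$ is a product of $a$ and $b$: add $\bar G_vG_b$ to $\bar G_a$, and $\bar G_vG_a$ to $\bar G_b$\\
\>\>\>if $v$ tests feature $i$:\\
\>\>\>\>add $t\bar G_v$ to $\bar G_{v_x}$, and $t'w_e\bar G_v$ to $\bar G_{h(e)}$ for each outgoing edge $e$\\
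\>\>\>\>add $\tau tt'\bar G_vG_v^\pm$ to $\Phi^\pm[i]$\\
\>return $\Phi^+-\Phi^-$
\end{tabbing}
\end{minipage}}
\end{center}

\begin{theorem}[Main]\label{thm:main}
\textsc{CircuitShap} solves the Circuit Shapley Value Problem in $O(s)$ space.
It uses $O(sQ\log^2(1/\eps))$ arithmetic operations, where
\[
Q=\begin{cases}
\min\{\sqrt n,\ s^{1/3}\}&\text{for decision diagrams},\\
\min\{\sqrt n,\ s^{1/3}\log^3s\}&\text{for decision circuits},\\
\sqrt n&\text{for all circuits}.
\end{cases}
\]
Floating-point arithmetic with $O(\log(s/\eps))$ bits of precision is sufficient.
\end{theorem}

\begin{proof}
There are $O(\lambda^2/\delta)$ points, and $1/\delta=O(Q)$.
Each point costs $O(s)$ operations and reuses the same memory.
In exact arithmetic the error is at most $\eps/2$ by Proposition~\ref{prop:quad}.

It remains to bound the rounding error.
Apart from the last line, the passes only add and multiply nonnegative numbers.
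Measure relative error by the number of accumulated rounding factors.
An addition takes the maximum of the two counts and a multiplication takes their sum, plus one in each case.
The children of a product node have no non-leaf descendant in common.
So by induction the count of $G_v$ is linear in the size of the circuit below $v$.
Along a path from the root, $\bar G_v$ collects at most $s$ such factors, so its count is $O(s^2)$.
The count of $\Phi^\pm[i]$ is then $O(s^2+sR)$.

A decision node $v$ never lies below both children of a product node.
Hence the root value is an affine function of the value of $v$, with nonnegative coefficients, and $\bar G_vG_v\le G\le1$.
Also $tG_v^+\le G_v$ and $t'G_v^-\le G_v$.
So every term added to $\Phi^\pm[i]$ is at most $1$, and $\Phi^\pm[i]\le s(2R+1)$.
A unit roundoff of $\eps/(sR)^{O(1)}$ therefore keeps the absolute rounding error below $\eps/2$.
\end{proof}

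\paragraph{Remark}
The points $t_j$ depend only on $s$, $n$, $\eps$ and the class of the model, so they can be reused for all instances.
We have not optimized the constants in Theorem~\ref{thm:lens}.
As they stand, the cube-root bound overtakes the square-root bound only for very large models.

\section{Lower bounds}\label{sec:lower}

All features in this section are binary, and all weights are $1/2$ unless stated otherwise.
Then $G_v(t,\dots,t)$ is the mean output of $v$ on a random input, in which each feature independently agrees with $x$ with probability $p=(1+t)/2\in[1/2,1]$.
By default $x$ is all ones.

\subsection{Circuits that locate the integration variable}

A \emph{selector} with $q$ options, for $q$ a power of two, is a complete tree on $\log_2q$ features.
For $p\in[3/4,7/8]$ it picks each option with probability at least $q^{-3}$.

\begin{definition}
Let $r$ be a power of two, $\Delta=1/(8r)$, and $\pi_i=3/4+(i-1/2)\Delta$ for $1\le i\le r$.
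An \emph{$(r,\eta)$-locator} is a circuit with Boolean outputs $E_1,\dots,E_r$ whose acceptance probabilities satisfy, for $p\in[1/2,1]$,
\[
e_i(p)\ge1/2\ \text{ if }|p-\pi_i|\le\Delta/32,
\qquad
e_i(p)\le\eta\ \text{ if }|p-\pi_i|\ge\Delta/4 .
\]
\end{definition}

\begin{lemma}\label{lem:locator}
Let $\eta\le1/(8r)$ and $\lambda=\ln(1/\eta)$.
There is an $(r,\eta)$-locator that is a decision circuit of size $O(r^3\lambda^2)$, and one that is a d-DNNF of size $O(r^2\lambda^3)$.
Both use $O(r^2\lambda^3)$ features and can be built in time nearly linear in these size bounds.
\end{lemma}

\begin{proof}
\emph{Decision circuit.}
Let $2^b=8r$ and $U=\lceil128\ln(2/\eta)\rceil$.
Write $\|\cdot\|$ for the distance to the nearest integer.
For each $0\le\ell\le b$, reserve $U4^\ell$ features, and let $Z_\ell$ be the number of ones among them divided by $U2^\ell$.
By Hoeffding's inequality, $|Z_\ell-2^\ell p|\le1/16$ except with probability $2e^{-U/128}\le\eta$.

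For $c\in\{0,\frac1{16},\dots,\frac{15}{16}\}$, the test $\|Z_\ell-c\|\le1/8$ needs only a counter modulo $U2^\ell$.
It is therefore a decision diagram of size $O(U^28^\ell)$.
Let $E_i$ be the product over $\ell$ of these tests, with $c$ a grid point nearest to $2^\ell\pi_i$ modulo $1$.
Thus $\|c-2^\ell\pi_i\|\le1/32$.
The tests are shared among the outputs, which gives the size bound.

If $|p-\pi_i|\le\Delta/32$, each test passes except with probability $\eta$.
So $e_i(p)\ge1-(b+1)\eta\ge1/2$.
If $|p-\pi_i|\ge\Delta/4$, some $\ell$ has $2^\ell|p-\pi_i|\in[1/4,1/2]$.
Since $\frac14-\frac1{32}-\frac1{16}>\frac18$, that test passes with probability at most $\eta$.

\emph{d-DNNF.}
Take a complete $4$-ary tree of height $d$ with a feature at each leaf.
A vertex of height $j$ holds an integer in $\{0,\dots,2^j\}$.
A leaf holds its feature.
An inner vertex holds half the sum of its four children, rounded up or down by a fair coin.

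Let $Z$ be the integer at the root.
Then $Z-2^dp$ is a sum of martingale differences, one per vertex, and a vertex of height $j$ contributes at most $2^{j-d}$ in absolute value.
The squares of these bounds sum to $d+1$.
By Azuma's inequality, $|Z-2^dp|\le a:=\sqrt{2(d+1)\ln(2/\eta)}$ except with probability $\eta$.
Choose the least $d$ with $2^d\Delta/16\ge a$, so that $2^d=O(r\lambda)$.
Let $E_i$ accept when $|2^{-d}Z-\pi_i|\le\Delta/8$.

The coins come from von Neumann's trick.
Each coin reads $O(\lambda)$ private pairs of features and returns the first bit of the first unequal pair.
If some coin finds no such pair, all outputs reject.
This can only lower the acceptance probabilities of the process with perfect coins.
For $p\in[3/4,7/8]$, a suitable $O(\lambda)$ pairs per coin make the total probability of such a failure at most $1/4$.
Both locator properties follow.

Represent each integer and each coin by one node per possible value.
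A function of two such quantities on disjoint features is computed by mutually exclusive sums of products, with one product per pair of values.
Adding the children one at a time and then rounding, a vertex of height $j$ costs $O(4^j+\lambda)$.
The total size is $O(4^d(d+\lambda))=O(r^2\lambda^3)$.
\end{proof}

\subsection{Subtraction-free algorithms}

A \emph{subtraction-free program} is a straight-line program that starts from its inputs and arbitrary nonnegative constants, and uses only $+$ and $\times$.
We fix the graph of the model and the instance, and let the program depend on them in any way.
Its inputs are leaf values.
The proof hides a matrix product in the Shapley values, and then adapts the classical monotone lower bound for matrix multiplication (see \cite{snir}) to approximate outputs.

\begin{theorem}\label{thm:mono}
Let $s$ and $r$ be powers of two, with $s$ large and $r\le s^{1/3}/\log s$.
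There is a decision circuit of size $O(s)$ with $O(r^2\log^3s)$ features, in which some leaves are inputs and some features are marked, with the following properties.
\begin{enumerate}
\item[(a)] On the marked features, \textsc{CircuitShap} can be written as a subtraction-free program.
\item[(b)] Every subtraction-free program that computes their Shapley values to accuracy $s^{-10}$, for all inputs in $[0,1]$, uses at least $rs/2$ multiplications.
\end{enumerate}
With sum nodes, the same holds for $r\le s^{1/2}/\log^2s$.
For $r\le s^{1/3}/\log s$ it also holds for decision diagrams, with the inputs placed on edges whose sibling edges lead to the zero leaf.
\end{theorem}

Taking $r$ as large as the size and the number of features allow, we see that every case of Theorem~\ref{thm:main} is optimal in this model, up to logarithmic factors.

\begin{proof}
\emph{The circuit.}
Let $q=s/r\ge r$ and $\eps=\eta=s^{-10}$.
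The inputs are matrices $A\in[0,1]^{r\times q}$ and $B\in[0,1]^{q\times r}$.
Take two $(r,\eta)$-locators $E,E'$ on disjoint features.
The circuit has three layers, each with its own selector features.
\begin{itemize}
\item The root selects a pair $(i,k)$ with $i,k\le r$, and then tests a marked feature $o_{ik}$.
The $0$-edge leads to the zero leaf, and the $1$-edge leads to the product $E_i\times U_k$.
\item The node $U_k$ selects $j\le q$ and continues to $B_{jk}\times V_j$.
\item The node $V_j$ selects $i'\le r$ and continues to $A_{i'j}\times E'_{i'}$.
\end{itemize}
The bounds on size and features follow from Lemma~\ref{lem:locator}.
At a marked node $G_v^-=G_v^+/2$.
So \textsc{CircuitShap} returns $\Phi^+/2$ for marked features, which proves (a).

By Lemma~\ref{lem:owen}, the Shapley value of $o_{ik}$ is a bilinear form whose only monomials are $A_{i'j}B_{jk}$.
The coefficient of such a monomial is $\int_{1/2}^1\chi(p)e_i(p)e_{i'}(p)\,dp$, where $\chi$ is the probability of the three selections.
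Call a triple $(A_{ij},B_{jk},o_{ik})$ \emph{good}.
There are $r^2q=rs$ good triples, and the coefficient of each is at least
\[
\frac\Delta{16}\cdot\frac14\cdot r^{-6}q^{-3}r^{-3}=\frac1{512\,r^7s^3}\ge s^{-7}.
\]
Every other triple has coefficient at most $\eta$, because $e_ie_{i'}\le\eta$ when $i\ne i'$.

\emph{The coefficients of a program.}
Let $a$ be an entry of $A$, $b$ an entry of $B$, and $o$ a marked feature.
Let $c$ be the coefficient of $ab$ in $\phi_o$, and let $\Theta=\Theta(a,b,o)$ be its coefficient in the corresponding output of the program.
Setting all other inputs to zero leaves a polynomial $P(a,b)$ with nonnegative coefficients, and $|P(a,b)-c\,ab|\le\eps$ on $[0,1]^2$.
Hence $\Theta\le P(1,1)\le c+\eps$.

The monomials of $P$ not divisible by $ab$ have total coefficient at most $P(1,0)+P(0,1)\le2\eps$.
All remaining monomials other than $ab$ have degree at least $3$.
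Evaluating at $(1/2,1/2)$ gives
\[
\frac c4-\eps\le2\eps+\frac\Theta4+\frac{c+\eps-\Theta}8,
\]
so $\Theta\ge c-25\eps$.
Thus $\Theta\ge s^{-7}/2$ on good triples and $\Theta\le2\eps$ on all others.

\emph{Counting multiplications.}
Suppose the program has $N$ multiplications.
For a polynomial $X$, let $X_0$, $X_A$, $X_B$ and $X_{AB}$ be its parts of degrees $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ in $(A,B)$.
Then
\[
(XY)_{AB}=X_0Y_{AB}+Y_0X_{AB}+X_AY_B+Y_AX_B .
\]
By induction, the bilinear part of every output is a nonnegative combination of the $2N$ forms $X_AY_B$ and $Y_AX_B$.
So the tensor $\Theta$ is a sum of $2N$ nonnegative rank-one tensors.

Assume $2N<rs\le s^{3/2}$.
On each good triple, some summand is at least $s^{-8.5}/2>2\eps$.
By the pigeonhole principle, one summand exceeds $2\eps$ on two different good triples.
Exchange a coordinate in which these triples differ.
Two coordinates of a good triple determine the third, so neither new triple is good.
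The summand is therefore at most $2\eps$ on both.
But it has rank one, so the exchange preserves the product of its two values.
This contradiction proves (b).

\emph{Decision diagrams.}
It remains to remove the product nodes.
Replace a factor $B_{jk}$ by a test of one extra feature, whose $1$-edge leads to the zero leaf and whose $0$-edge has weight $B_{jk}$.
This multiplies by $(1-t)B_{jk}$, and $1-t\ge1/4$ for $p\le7/8$.
Treat $A$ in the same way, with another extra feature.
The algorithm can skip edges into the zero leaf, so (a) still holds.

For the locators, recall that $2^b=8r$.
The residues $2^\ell\pi_i\bmod1$ form a tree, where the parent of a residue in layer $\ell$ is its double in layer $\ell+1$.
Layer $\ell$ has at most $2^{b-\ell}$ vertices, and each vertex has at most two children.
Give each vertex its own copy of its test from Lemma~\ref{lem:locator}.
The total size is $\sum_\ell2^{b-\ell}O(8^\ell\log^2s)=O(s)$.

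Running the tests from $\pi_i$ up to the root computes $E'_i$ without products.
In a second such tree, run them from the root downward, and let one extra feature per layer choose the child.
This reaches $\pi_i$ with probability at most $e_i(p)$, and at least $(8r)^{-3}e_i(p)$ for $p\in[3/4,7/8]$.
It replaces both the selection of $i$ and the factor $E_i$.
The lower bound on good coefficients loses only a constant factor and remains above $s^{-7}$, so the argument is unchanged.
\end{proof}

\subsection{Unrestricted algorithms}

In the \emph{pair problem} we are given $M$ strings in $\{0,1\}^T$ and $M$ acyclic branching programs with at most $T=M^{o(1)}$ nodes each.
A program may read a bit many times.
We must decide whether some program accepts some string.
Orthogonal Vectors is a special case.
By splitting the variables in half, an $O(M^{2-\kappa})$ algorithm would decide satisfiability of Boolean formulas of size $2^{o(N)}$ on $N$ variables in time $2^{(1-\Omega(1))N}$ \cite{ahvw}.
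We know of no such algorithm.
The next theorem is a reduction and assumes no hypothesis.

\begin{theorem}\label{thm:pair}
Fix $\gamma\in(0,1]$ and $\kappa>0$, and consider models with $n\le s^\gamma$.
Let $\theta=\min\{\gamma/2,1/3\}$ for decision circuits, and $\theta=\gamma/2$ for d-DNNFs.
Either of the following would solve the pair problem in time $O(M^{2-\kappa'})$ for some $\kappa'>0$.
\begin{enumerate}
\item[(a)] An algorithm that computes one Shapley value to accuracy $\eps$ in time $s^{1+\theta-\kappa}\log^{O(1)}(1/\eps)$ per instance, after preprocessing the model in time polynomial in $s$ and $\log(1/\eps)$.
\item[(b)] An $O(s^{1+\gamma-\kappa})$ algorithm that computes one exact Shapley value of a decision circuit modulo a given odd prime $P>n$, where $P$ and the dyadic leaf values have $O(\log s)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\kappa<\theta$.
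Let $C\ge2$ bound the exponent of the preprocessing time.
Choose powers of two $m=\Theta(M^{1/C})$ and $r=\Theta(m^{\theta-\kappa/2})$.
One circuit will encode $m$ programs, and one instance will encode $r$ strings $a_1,\dots,a_r$.
Put
\[
\eps=\eta=\frac{\Delta}{64}\,m^{-3}(32r^3)^{-T},
\qquad\text{so that}\quad\log(1/\eta)=m^{o(1)}.
\]

For each $k,j\le T$ and $\beta\in\{0,1\}$, build a \emph{verifier} $V_{k,j,\beta}$ on private features.
It selects $i\le r$ and continues to $E_i\times Y_i$.
Here $E$ is its own $(r,\eta)$-locator.
The diagram $Y_i$ counts $\lceil32\ln(1/\eta)\rceil$ private features and accepts if more than $5/8$ of them are ones.
The instance $x$ is zero on these features when $a_i[j]\ne\beta$, and one everywhere else.

By Hoeffding's inequality, if $a_i[j]\ne\beta$ then $Y_i$ accepts with probability at most $\eta$ for every $p\ge1/2$.
If $a_i[j]=\beta$, it accepts with probability at least $1/2$ for $p\ge3/4$.
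Let $\pi_i$ be a center nearest to $p$.
It follows that the verifier accepts with probability at most $\eta$ if $a_i[j]\ne\beta$.
It accepts with probability at least $1/(4r^3)$ if $a_i[j]=\beta$ and $|p-\pi_i|\le\Delta/32$.

Number the nodes of each program in topological order.
If node $k$ reads bit $j$, replace it by a test of a \emph{guess feature} $u_k$.
Its $\beta$-edge leads to the product of $V_{k,j,\beta}$ and the $\beta$-successor.
The accepting and rejecting sinks become leaves $1$ and $0$.
All programs share the guess features and the verifiers.
The numbers $k$ increase along every path, so the conditions on decision and product nodes hold.

The root tests a new feature $o$.
Its $0$-edge leads to the zero leaf, and its $1$-edge leads to a selector over the $m$ programs.
If this selector node has acceptance probability $\Gamma(p)$, then $\phi_o=\int_{1/2}^1\Gamma(p)\,dp$.

Suppose no program accepts any of the strings, and let $\pi_i$ be nearest to $p$.
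Every sequence of guesses that reaches an accepting sink disagrees with $a_i$ somewhere.
So $\Gamma(p)\le\eta$, and $\phi_o\le\eta$.
If some program accepts $a_i$, then $\Gamma(p)\ge m^{-3}(32r^3)^{-T}$ on an interval of length $\Delta/16$.
So $\phi_o\ge4\eta$.
Accuracy $\eps$ separates the two cases.

By Lemma~\ref{lem:locator}, $m\le s\le m^{1+o(1)}$ and $n\le r^2m^{o(1)}\le s^\gamma$.
We use $O(M/m)$ circuits with $O(M/r)$ instances each.
The total time is
\[
\frac Mm\Bigl(m^{C}+\frac Mr\,m^{1+\theta-\kappa}\Bigr)m^{o(1)}\le M^{2-\kappa/(2C)+o(1)} .
\]

(b) Assume $\kappa<\gamma$.
Pad $M$ to a power of two $m$, let $r=\lceil m^{\gamma-\kappa/2}\rceil$, and take a prime $P\in(m,4m)$.
Let $x$ be all ones, and let $y=(1-t)/2$ be the probability of a zero.

A \emph{chain} tests $d$ private features in turn.
It exits to a leaf $c_k$ if the first one comes after $k$ zeros, and to $c_d$ if it sees only zeros.
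Its summary polynomial on the diagonal is $\sum_{k\le d}(c_k-c_{k-1})y^k$, with $c_{-1}=0$.
Dyadic numbers in $[0,1]$ with $O(\log m)$ bits attain every residue modulo $P$.
So chains realize all polynomials modulo $P$.

Use the circuit of (a) with the following changes.
Put $y_i=i+1$ for $i\le r$, and let $\chi_0(y)=y$ and $\chi_1(y)=1-y$ be the edge probabilities.
Replace $V_{k,j,\beta}$ by a chain of degree below $r$ whose value at $y_i$ is $1/\chi_\beta(y_i)$ if $a_i[j]=\beta$, and $0$ otherwise.
In the selector over programs, multiply each $\beta$-edge by a chain with values $1/\chi_\beta(y_i)$, using one chain for each depth and each $\beta$.
The polynomial $\Gamma(y)$ of the selector now has degree at most $d=r(T+\log_2m)$.
Modulo $P$, the value $\Gamma(y_i)$ is the number of programs that accept $a_i$.

Finally, multiply the selector by a chain $W$ of degree at most $d$ with
\[
\int_0^{1/2}W(y)\,y^k\,dy\equiv\sum_{i\le r}y_i^k\pmod P\qquad(0\le k\le d).
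\]
This is a diagonally scaled Hilbert system, and it is invertible because $P>2d+1$.
The interpolations, the power sums and this Hankel system take nearly linear time \cite{bgy,mca}.
Then $\phi_o=\int_0^{1/2}W\Gamma\,dy\equiv\sum_i\Gamma(y_i)$, which is the number of accepting pairs modulo $P$.
That number is at most $m^2$, so two primes in $(m,4m)$ decide whether it is zero.

Here $m\le s\le m^{1+o(1)}$ and $n\le rm^{o(1)}\le s^\gamma$.
The $O(m/r)$ groups of strings take $m^{2-\kappa/2+o(1)}$ time in total.
\end{proof}

Part (a) matches the exponents of Theorem~\ref{thm:main} for decision circuits and d-DNNFs, for every polynomial relation between $n$ and $s$.
Part (b) matches the $O(sn)$ field operations of evaluating at $n$ points and interpolating, which is the method of Linear TreeShap.
Both reductions use product nodes.
For plain decision diagrams, our lower bound covers only subtraction-free algorithms.

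\begin{thebibliography}{99}
\small
\bibitem{ahvw} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends. \emph{STOC}, 2016.
\bibitem{abramovich} O.~Abramovich, D.~Deutch, N.~Frost, A.~Kara, and D.~Olteanu. Advancing fact attribution for query answering: aggregate queries and novel algorithms. arXiv:2506.16923, 2025.
\bibitem{arenas} M.~Arenas, P.~Barcel\'o, L.~Bertossi, and M.~Monet. On the complexity of SHAP-score-based explanations: tractability via knowledge compilation and non-approximability results. \emph{JMLR}, 24(63), 2023.
\bibitem{baur} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.
\bibitem{coin} M.~Braverman, S.~Garg, and O.~Zamir. Tight space complexity of the coin problem. \emph{FOCS}, 2021.
\bibitem{bgy} R.~Brent, F.~Gustavson, and D.~Yun. Fast solution of Toeplitz systems of equations and computation of Pad\'e approximants. \emph{Journal of Algorithms}, 1, 1980.
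\bibitem{map} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{JAIR}, 17, 2002.
\bibitem{deutch} D.~Deutch, N.~Frost, B.~Kimelfeld, and M.~Monet. Computing the Shapley value of facts in query answering. \emph{SIGMOD}, 2022.
\bibitem{mca} J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.
\bibitem{snir} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{Journal of the ACM}, 29, 1982.
\bibitem{karczmarz} A.~Karczmarz et al. Improved feature importance computations for tree models: Shapley vs.\ Banzhaf. arXiv:2108.04126, 2021.
\bibitem{treegrad} W.~Li, Y.~Yu, and B.~K.~H. Low. TreeGrad-Ranker: feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623, 2026.
\bibitem{lundberg} S.~Lundberg et al. From local explanations to global understanding with explainable AI for trees. \emph{Nature Machine Intelligence}, 2, 2020.
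\bibitem{quadra} M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet, and S.~L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.
\bibitem{eth} OpenAI. The exponential time hypothesis is false. Preprint, October 2026.
\bibitem{owen} G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.
\bibitem{overhang} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick. Maximum overhang. \emph{American Mathematical Monthly}, 116, 2009.
\bibitem{shapley} L.~S. Shapley. A value for $n$-person games. \emph{Contributions to the Theory of Games II}, 1953.
\bibitem{trap} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56, 2014.
\bibitem{broeck} G.~Van den Broeck, A.~Lykov, M.~Schleich, and D.~Suciu. On the tractability of SHAP explanations. \emph{JAIR}, 74, 2022.
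\bibitem{quadtree} R.~Wettenstein, R.~Mitchell, and P.~Yu. Quadrature-TreeSHAP: depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.
\bibitem{linear} P.~Yu, C.~Xu, A.~Bifet, and J.~Read. Linear TreeShap. arXiv:2209.08192, 2022.
\end{thebibliography}

\end{document}
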